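# The Link-Quality Price of Peak Load in Two-Probe Beam Management on a Circular Array

Claude

*Autonomous unpublished manuscript*

**Abstract.** A millimeter-wave network can relieve a crowded beam only by serving some users on a weaker one. We quantify this exchange for a circular array of $n$ beams with symmetric Poisson arrivals and no departures, where each user probes two adjacent beams. Suppose that the quality difference between the probes is uniformly distributed and that the mean loss per user is limited to $\delta\le 1/\log n$. Over a sufficiently long polynomial horizon, the least achievable excess of the peak load over the mean is then $\Theta(\log n/\sqrt\delta)$. A centralized online policy attains this order, and knowledge of the future does not improve it. The result follows from upper and lower bounds that cover general monotone losses and differ by a factor $O(\log\log n)$. The same analysis decides Talagrand's ultimate matching conjecture for random points in the square. The conjecture holds for all finite exponents, with constants depending on them, and fails at the endpoint $(\infty,2)$.

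## I. Introduction

Dense wireless networks rely on narrow millimeter-wave (mmWave) beams. A receiver has time to measure only a few of them, and the strongest may already be crowded. Beam management must therefore weigh the quality of individual links against the load on the network.

Li et al. [1] address this tension in their contextual combinatorial beam management framework. Each user probes several beams and discounts their signal strengths by a load penalty. The analysis in [1] concerns regret, while the relation between reward and the maximum load $L_{\max}$ is examined by simulation. This leaves a basic question: how small can $L_{\max}$ be, under any policy, for a given sacrifice of link quality?

Geometry makes the question difficult. Load can move only between neighboring beams, so random fluctuations must be corrected at every angular scale. Each correction costs link quality, and the peak load occurs where the residual errors of many scales add up.

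In this paper, we study the question for a circular array with two probes per user, known symmetric statistics, no departures and a polynomial horizon. The main contributions are as follows.

- We construct a centralized online policy for general monotone losses. It divides the fluctuations among layers, of which the expensive ones are used very rarely.

- We prove a lower bound for long horizons that applies even to clairvoyant policies and is always within $O(\log\log n)$ of the upper bound. For uniformly distributed quality differences and mean loss $\delta\le1/\log n$, the bounds match at $\Theta(\log n/\sqrt\delta)$.

- We deduce Talagrand's ultimate matching conjecture [12] for finite exponents, with constants depending on them. At the endpoint we disprove it: for $N$ points, the constant must grow at least as $(\log\log\log N)^{1/4}$.

## II. Related Works

Square-root trade-offs between cost and backlog are known for a single wireless queue [2]. When the choice between two neighbors is free of charge, our model is graphical two-choice allocation on a cycle [3]. Bansal and Feldheim [4] obtained a polylogarithmic gap through hierarchical flows. Okechukwu sharpened the bounds for that problem [5] and proved lower bounds for local monotone rules [6]. These works do not charge for the choice. Hierarchical online control also appears in Shor's bin-packing algorithm [10] and in Kanoria's dynamic matching on the line [7].

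The closest mathematical results concern matching $N$ random points to a grid. The optimal mean displacement has order $\sqrt{\log N/N}$ [8], and the optimal maximum has order $(\log N)^{3/4}/\sqrt N$ [9]. At the first of these scales, Shor controls one coordinate on average and the other uniformly (see [10], [12]). Talagrand and Yukich [11] obtain Gaussian tails in both coordinates.

Talagrand [12, Ch. 17] conjectured that tails $\exp(-x^{\alpha_1})$ and $\exp(-x^{\alpha_2})$ are simultaneously achievable whenever $1/\alpha_1+1/\alpha_2=1/2$. He proved the case $\alpha_1=\infty$, $\alpha_2<1/2$. We know of no earlier resolution of the conjecture.

Several of our tools are borrowed. Stopped multiscale test functions come from [8], and sheared ones from [9]. Passing from a divergence equation to a matching is standard; see [13]. Taking steps nearly perpendicular to the current position is familiar from balancing games [14], and slowly varying metrics come from [15]. What we add is a causal steering rule, the routing of noise among layers, and a dual construction driven by a stopped random walk.

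## III. Preliminaries

Throughout, $n$ is sufficiently large and $L=\log n$. Positive constants $c,C$ may change between occurrences and may depend on the fixed parameters $\gamma$ and $\alpha$ introduced below. The symbol $\operatorname{avg}$ denotes a uniform average.

### A. Flows

For arrays $h_s(x)$ and $f_s(x)$, define

$$\operatorname{div}(h,f)_s(x)=h_s(x)-h_{s-1}(x)+f_s(x)-f_s(x-1).$$

Here $h$ represents stored load and $f$ represents transfer from $x$ to $x+1$. We identify $(s,x)$ with the cell $(s-1,s]\times(x-1,x]$. Interpolating $h$ linearly in time and $f$ linearly in space gives a vector field with the same piecewise constant divergence. Conversely, a vector field gives arrays by integration over the sides of cells.

**Lemma 1.** *Let $\Phi$ be convex and nondecreasing with $\Phi(0)=0$. If $d_k\ge0$ and $0\le t_k\le1$, then*

$$\Phi\Big(\sum_k t_kd_k\Big)\le\sum_k t_k\,\Phi(d_0+\dots+d_k).$$

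*Proof.* If $0\le A\le d_0+\dots+d_{k-1}$, convexity gives $\Phi(A+t_kd_k)\le\Phi(A)+t_k\Phi(d_0+\dots+d_k)$. Use induction. ∎

### B. Standard facts

**(F1)** There is a compactly supported Lipschitz function $\psi$ of integral zero with the following property [16]. Put $\ell_j=n2^{-j}$ and $\psi_{j,y}(x)=\ell_j^{-1/2}\psi((x-y)/\ell_j)$. The $n$-periodizations of these functions, for $j\ge0$ and $y\in\ell_j\mathbb Z/n\mathbb Z$, form an orthonormal basis of the mean-zero functions on $\mathbb R/n\mathbb Z$.

**(F2)** Let $W$ be a centered Gaussian field on a planar disc of bounded radius, with $\mathbb E|W(0)|^2\le C$ and $\mathbb E|W(p)-W(q)|^2\le C|p-q|$. It has a continuous version, and

$$Y=|W(0)|+\sup_q\frac{|W(q)-W(0)|}{|q|^{1/4}}$$

satisfies $\mathbb Ee^{cY^2}\le2$. This is Kolmogorov's criterion combined with Gaussian concentration [17].

**(F3)** A centered variable $\xi$ with $\mathbb Ee^{c\xi^2}\le2$ can be coupled with a standard Gaussian $g$ so that $\xi=C\,\mathbb E[g\mid\xi]$. Symmetrization and tail comparison give domination in convex order [17], and Strassen's theorem [18] gives the coupling.

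## IV. Problem Formulation

Beams are indexed by $\mathbb Z_n$. Users whose best beam is $x$ arrive as a Poisson process of rate one, independently for different $x$. Each user's second probed beam is $x-1$ or $x+1$ with equal probability.

Each user also has an independent observed *rank* $u$, uniform on $[0,1]$. This is the quantile of the quality difference between its two probes. Serving the user on its best beam is free. Serving it on the second costs $\phi(u)$, where $\phi:[0,1]\to[0,\infty]$ is nondecreasing. Assignments are permanent, and an online policy makes them on arrival.

A policy is *feasible* if its expected total cost on $[0,T]$ is at most $nT$. For example, $\phi(u)=u/\delta$ expresses a mean loss of at most $\delta$ when quality differences are uniform.

Let $k_x(t)$ be the load of beam $x$, let $\bar k(t)$ be the mean load, and let $L_{\max}(t)=\max_xk_x(t)$. Table I defines the remaining quantities.

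**Table I. Notations and definitions**

| Symbol | Definition |
|---|---|
| $\mathrm{Exc}$ | $\mathbb E\sup_{t\le T}\,(L_{\max}(t)-\bar k(t))$ |
| $\mathrm{Gap}$ | $\mathbb E\sup_{t\le T}\,(L_{\max}(t)-\min_xk_x(t))$ |
| $\Phi(x)$ | $\int_0^x\phi(u)\,du$ |
| $X(\lambda)$ | $\sup\{x\in[0,1]:\Phi(x)\le e^\lambda\}$ |
| $K$ | $\lfloor\log_4L\rfloor$ |
| $R_k$ | $2^{k/2}\sqrt L$ |
| $\Lambda$ | $\lfloor L/(20\log L)\rfloor$ |
| $S_i$ | Simple symmetric random walk from zero |
| $\operatorname{Med}Y$ | Largest $y$ with $\mathbb P(Y\ge y)\ge1/2$ |

Thus $X(\lambda)$ is the fraction of users that can be diverted if this is done with probability $e^{-\lambda}$. Clearly $\mathrm{Exc}\le\mathrm{Gap}$.

## V. Layered Beam Management

The policy consists of a planner, which computes transfers from past arrivals, and a dispatcher, which carries them out.

We first describe the planner for space-time white noise on $(0,\infty)\times\mathbb R/n\mathbb Z$. By (F1), its wavelet coefficients are independent Brownian motions $\beta_{j,y}$, extended periodically in $y$. Let $J=\lceil\log_2n\rceil$, and let $\mathcal G_j$ be generated by levels $0,\dots,j$ at all times.

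There are layers $k=0,\dots,K$. We describe one layer and omit its index. Put $a=2^{k/2}$ and $R=R_k$, so that $1\le a^4\le L$. Points are written $p=(t,x)$.

**Packets:** A *frame* is a positive definite $2\times2$ matrix $\Sigma$ of determinant one. Let $G$ be its lower triangular Cholesky factor. At level $j$, set

$$\tau=\ell_j\Sigma_{11},\qquad v=\frac{\Sigma_{21}}{\Sigma_{11}},\qquad B=\sqrt{\ell_j\tau}\,G=\begin{pmatrix}\tau&0\\v\tau&\ell_j\end{pmatrix}.$$

With $\Psi(x)=\int_{-\infty}^x\psi$, define

$$\Pi(t,x)=\mathbf 1_{\{0\le t\le1\}}\big((1-t)^2\psi(x),\;2(1-t)\Psi(x)\big).$$

Every point $q$ will have a frame $\Sigma_j(q)$. The packet launched from $q=(s,y)$ uses that frame:

$$V_{j,q}(p)=\tau^{-1/2}\,G\,\Pi\big(B^{-1}(p-q)\big).$$

It travels at speed $v$ and disappears after time $\tau$. Since $\operatorname{div}\Pi=\delta_0(t)\psi(x)$, where $\delta_0$ is the Dirac mass, a change of variables gives

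$$\operatorname{div}V_{j,q}=\delta_s(t)\,\psi_{j,y}(x)\tag{1}$$

whatever the frame. For routing indicators $\chi_j$ specified below, set

$$\Delta_j(p)=\sum_{y\in\ell_j\mathbb Z}\int_0^\infty\chi_j(s,y)V_{j,(s,y)}(p)\,d\beta_{j,y}(s),\qquad Z_j=\sum_{i=0}^j\Delta_i,$$

with $Z_{-1}=0$.

**Steering:** The frames are chosen to make $\Delta_{j+1}$ nearly perpendicular to $Z_j$. Start with $\Sigma_0\equiv I$, and put

$$u_j=\frac{Z_j}{\max(R,|Z_j|)},\qquad M_j=a^2u_ju_j^{\mathsf T}+a^{-2}I.$$

Let $\mathcal B_j(p)=p-B_j(p)(0,1)^2$, a parallelogram in the past of $p$. For a small absolute constant $\varepsilon\le1/4$, define

$$\bar M_j(p)=\operatorname*{avg}_{q\in\mathcal B_j(p)}\frac{M_j(q)}{\operatorname{tr}(\Sigma_j(p)M_j(q))},\qquad \Sigma_{j+1}^{-1}=\frac{\Sigma_j^{-1}+\varepsilon\bar M_j}{\sqrt{\det(\Sigma_j^{-1}+\varepsilon\bar M_j)}}.\tag{2}$$

**Time scales:** Layer $k$ has a parameter $\rho_k>0$, with $\rho_0=1$. It runs the construction on the clock $t/\rho_k^2$, using the Brownian motions $\beta_{j,y}(\rho_k^2\,\cdot)/\rho_k$. Its output is $\operatorname{diag}(\rho_k,\rho_k^{-1})Z_J(t/\rho_k^2,x)$. This rescaling preserves the divergence equation.

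**Routing:** A layer $k<K$ refuses the level-$j$ noise at $q$ if its own field satisfies $|Z_{j-1}(q)|>C_0R_k$, with $q$ read on its own clock. Layer $K$ never refuses. The lowest layer that does not refuse has $\chi_j(q)=1$, and all others have $\chi_j(q)=0$. The constant $C_0$ is fixed in Section VI.

All frames and indicators at level $j$ are $\mathcal G_{j-1}$-measurable and depend only on the past.

**Discrete plan:** Integrating the outputs over cell sides gives arrays $h^k,f^k$. To handle the remaining levels, add to $f^0_s(x)$ the Gaussian variable

$$\sum_{j>J}\sum_y\big(\beta_{j,y}(s)-\beta_{j,y}(s-1)\big)\sqrt{\ell_j}\,\Psi\Big(\frac{x-y}{\ell_j}\Big),\tag{3}$$

which has bounded variance. By (1) and stochastic Fubini, the summed arrays have divergence $g_s(x)-\operatorname{avg}_yg_s(y)$, where $g_s(x)$ is the white-noise mass of the cell.

For independent centered sub-Gaussian inputs $\xi_s(x)$, couple each input to $g_s(x)$ by (F3). Replace all arrays by the corresponding constant multiple of their conditional expectations given $\xi$. Different time slots are independent, so the plan at time $s$ depends only on $\xi_1,\dots,\xi_s$.

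**Algorithm 1: Layered Beam Management**

*Initialization.* For a small constant $\eta$, set

$$d_k=\min_{k\le i\le K}2^{-(i-k)/2}X(4^i),\qquad b=\frac{L}{(\eta d_0)^2},\qquad\rho_k=\frac{2^{k/2}d_0}{d_k}.$$

Divide time into slots of length $b$. Set all backlogs $D_x$ to zero, and divert nobody in the first slot. After slot $s$:

1. Count the arrivals $N_s(x)$ with best beam $x$. Let $\xi_s(x)$ be $\min(N_s(x),2b)/\sqrt b$ minus its expectation.
2. Compute $f_s=\sum_kf_s^k$ and the thresholds $\theta_s(x)=\sum_k\min\{4|f_s^k(x)|/\sqrt b,\ d_k/4\}$.
3. During slot $s+1$, let $D_x$ change at the signed rate $f_s(x)/\sqrt b$.
4. While $D_x\ge1$, divert each arriving user with best beam $x$, second beam $x+1$ and rank at most $\theta_s(x)$, and subtract one from $D_x$. While $D_x\le-1$, act symmetrically from $x+1$ to $x$.

All other users receive their best beam.

## VI. Theoretical Analysis

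**Assumption 1.** $X(1)>0$, and $T\le n^\gamma$ for a fixed $\gamma$.

**Assumption 2.** $T\ge nL^2/X(1)^2$.

The second assumption gives large-scale fluctuations time to develop. Only the lower bound needs it.

**Theorem 1.** *(a) Under Assumption 1, Algorithm 1 is feasible and*

$$\mathrm{Gap}\le CL\sum_{k=0}^K\frac{2^k}{X(4^k)}.$$

*(b) Under Assumptions 1 and 2, every feasible policy, even one that knows all arrivals in advance, satisfies*

$$\mathrm{Exc}\ge cL\operatorname{Med}\max_{1\le i\le\Lambda}\frac{|S_i|}{X(i)}.$$

The median is at least $c\sqrt i/X(i)$ for every $i\le\Lambda$. Taking $i=\min(4^k,\Lambda)$ and summing over $k$ shows that the two bounds differ by a factor $O(\log L)$.

### A. The planner

**Theorem 2.** *Fix $\gamma\ge1$. Let $\xi_s(x)$ be i.i.d. and centered, with $\mathbb Ee^{c\xi^2}\le2$. For a suitable $C_0$ and any $\rho_1,\dots,\rho_K>0$, the causal arrays of Section V satisfy $h_0^k=0$ and*

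$$\operatorname{div}\Big(\sum_kh^k,\sum_kf^k\Big)_s(x)=\xi_s(x)-\operatorname*{avg}_y\xi_s(y).$$

*At every cell, $z^k=|h^k|/\rho_k+\rho_k|f^k|$ satisfies*

$$\mathbb E(z^k-CR_k)_+\le n^{-\gamma},\qquad\mathbb Ez^k\le C\sqrt L\,e^{-2\cdot4^k}.\tag{4}$$

*The constants do not depend on the $\rho_k$.*

We begin with a deterministic property of the frames. Let $d(\Sigma,\Sigma')$ be the least $r$ for which $e^{-r}\Sigma\preceq\Sigma'\preceq e^r\Sigma$. Fix $r_1\ge1$ such that $\Pi$ is supported in the disc of radius $r_1$, and put

$$\|z\|_{j,p}=|B_j(p)^{-1}z|/r_1.$$

Since $|B^{-1}z|^2=z^{\mathsf T}\Sigma^{-1}z/(\ell_j^2\Sigma_{11})$, frames at distance $r$ give norms within a factor $e^r$.

**Lemma 2.** *If $\varepsilon$ is small enough, then for all fields $u_j$ with $|u_j|\le1$:*

1. *$\|z\|_{j,p}\le\frac23\|z\|_{j+1,p}$.*
2. *$\operatorname{tr}\Sigma_j\le4a^2$, and hence $\|G_j\|,\|G_j^{-1}\|\le2a$.*
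3. *$d(\Sigma_j(p),\Sigma_j(p'))\le\|p'-p\|_{j,p}$ whenever the right side is at most $3$.*

*Proof.* The matrix $H=G_j^{\mathsf T}\bar M_jG_j$ is positive semidefinite with trace one. Thus

$$1+\varepsilon\le\det(I+\varepsilon H)\le(1+\varepsilon/2)^2,\tag{5}$$

and $d(\Sigma_j,\Sigma_{j+1})\le\varepsilon$. Part 1 follows because $\ell_j=2\ell_{j+1}$.

A frame and its inverse have equal traces, and $\operatorname{tr}\bar M_j\le3a^4/\operatorname{tr}\Sigma_j$. If $\operatorname{tr}\Sigma_j\ge3a^2$, the update multiplies the trace by at most $(1+\varepsilon/3)/\sqrt{1+\varepsilon}\le1$. Otherwise the new trace is at most $3e^\varepsilon a^2\le4a^2$. This proves part 2.

We prove part 3 by induction. Suppose that $r'=\|p'-p\|_{j+1,p}\le3$. Then $r=\|p'-p\|_{j,p}\le2r'/3$, and the level-$j$ frames are within distance $r$.

The matrix $B_j(p)^{-1}B_j(p')$ is lower triangular with positive diagonal, and its singular values lie in $[e^{-r},e^r]$. It is therefore within $Cr$ of $I$. Consequently, the uniform distributions on $\mathcal B_j(p)$ and $\mathcal B_j(p')$ are within $Cr$ in total variation.

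The integrand in (2) is at most $\Sigma_j(p)^{-1}$, and replacing $p$ by $p'$ changes its denominator by a factor in $[e^{-r},e^r]$. Hence

$$\pm\big(\bar M_j(p')-\bar M_j(p)\big)\preceq Cr\,\Sigma_j(p)^{-1}.$$

The matrices $\Sigma_j^{-1}+\varepsilon\bar M_j$ at the two points are thus within distance $(1+C\varepsilon)r$. Normalization replaces their relative eigenvalues $e^{x},e^{y}$ by $e^{\pm(x-y)/2}$, which does not increase the distance. Choose $\varepsilon$ with $C\varepsilon\le1/2$. ∎

*Proof of Theorem 2.* Causality and the divergence identity were checked in Section V. By Jensen's inequality, it suffices to prove (4) for Gaussian noise.

Put $\gamma'=2\gamma+20$. Fix a layer and a point $p$ on its clock. Write $G_j=G_j(p)$, $\tau_j=\tau_j(p)$ and $\mathcal U_j=\{q:\|q-p\|_{j,p}\le3\}$. These neighborhoods decrease with $j$, and $\mathcal B_j(p)\subset\mathcal U_j$.

*Step 1: Size of the increments.* If $V_{j,q}(p')\ne0$, then $\|p'-q\|_{j,q}\le1$, so the frames at $q$ and $p'$ are within distance one. In particular, every packet reaching $p$ is launched in $\mathcal U_j$. Every packet meeting $\mathcal U_j$ has a frame within distance four of $\Sigma_j(p)$ and satisfies $\|q-p\|_{j,p}\le C$.

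Such packets are launched during a time interval of length $C\tau_j$, from a bounded number of sites at each time. Periodic repetitions of a Brownian motion therefore affect only constants. For these packets, $|G_j^{-1}V_{j,q}|\le C\tau_j^{-1/2}$.

Consider two points of $\mathcal U_j$ at distance $r$ in the norm $\|\cdot\|_{j,p}$. The function $\Pi$ is Lipschitz on $\{t\ge0\}$. Launches before both points thus contribute at most $Cr^2$ to the variance of the increment of $G_j^{-1}\Delta_j$. Launches between their times contribute at most $Cr$.

Given $\mathcal G_{j-1}$, the field $\Delta_j$ is centered Gaussian. By (F2),

$$Y_j=|G_j^{-1}\Delta_j(p)|+\sup_{q\in\mathcal U_j}\frac{|G_j^{-1}(\Delta_j(q)-\Delta_j(p))|}{\|q-p\|_{j,p}^{1/4}}$$

satisfies $\mathbb E[e^{cY_j^2}\mid\mathcal G_{j-1}]\le2$. The event $\mathcal E=\{\sum_jY_j^2\le CL\}$ therefore has probability at least $1-n^{-\gamma'}$. Lemma 2 gives $|\Delta_j(p)|\le2aY_j$ and

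$$\sup_{q\in\mathcal U_j}|Z_j(q)-Z_j(p)|\le a\,o_j,\qquad o_j=3\sum_{i\le j}(2/3)^{(j-i)/4}Y_i.\tag{6}$$

On $\mathcal E$, Young's convolution inequality gives $\sum_jo_j^2\le CL$.

*Step 2: Effect of steering.* Define the misalignment $A_j=a|G_j^{\mathsf T}u_{j-1}(p)|$, with $A_0=0$. Put $w_q=aG_j^{\mathsf T}u_j(q)$ and $w=w_p$. The map $Z_j\mapsto u_j$ is $1/R$-Lipschitz, and $a^3\le R$. Therefore

$$|w|\le A_j+4Y_j,\qquad|w_q-w|\le2o_j\quad(q\in\mathcal U_j).$$

We have $G_j^{\mathsf T}M_j(q)G_j\succeq w_qw_q^{\mathsf T}$, and the trace of the left side is at most $|w_q|^2+4$. Moreover,

$$|w|^2-\frac{\langle w,w_q\rangle^2}{|w_q|^2+4}=\min_{\lambda\in\mathbb R}\big(|w-\lambda w_q|^2+4\lambda^2\big)\le4o_j^2+4.$$

Averaging over $q$ gives $w^{\mathsf T}Hw\ge|w|^2-4o_j^2-4$, with $H$ as in Lemma 2. Now use (5) and $(I+\varepsilon H)^{-1}\preceq I-\frac{\varepsilon}{1+\varepsilon}H$:

$$A_{j+1}^2=\sqrt{\det(I+\varepsilon H)}\;w^{\mathsf T}(I+\varepsilon H)^{-1}w\le\frac{1+\varepsilon/2}{1+\varepsilon}|w|^2+4\varepsilon(1+o_j^2).$$

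Hence $A_{j+1}\le(1-c)A_j+C(1+Y_j+o_j)$. Young's inequality gives $\sum_jA_j^2\le CL$ on $\mathcal E$.

*Step 3: Refusals are rare.* Let $\Omega(z)=|z|^2/(2R)$ for $|z|\le R$, and $\Omega(z)=|z|-R/2$ otherwise. Its gradient is $z/\max(R,|z|)$, which is $1/R$-Lipschitz. At the point $p$, it follows that

$$|Z_j|\le\frac R2+\sum_{i\le j}\langle u_{i-1},\Delta_i\rangle+\frac1{2R}\sum_{i\le j}|\Delta_i|^2.$$

On $\mathcal E$, the last term is at most $Ca^2L/R=CR$. The middle term is a martingale with conditionally Gaussian increments. Its predictable variance is at most $C\sum_iA_i^2/a^2$, which is at most $CL/a^2$ on $\mathcal E$.

None of these constants depends on the routing indicators, and hence none depends on $C_0$. Since $R^2a^2/L=4^k$, the exponential martingale inequality lets us fix $C_0$ so that

$$\mathbb P(|Z_j(p)|>C_0R)\le n^{-\gamma'}+e^{-4\gamma'4^k}\le2e^{-\gamma'4^k}.\tag{7}$$

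*Step 4: Every layer stays bounded.* Let $k<K$, and consider the last $j$ with $\Delta_j(p)\ne0$, if there is one. The layer accepted noise at some $q\in\mathcal U_j$, so $|Z_{j-1}(q)|\le C_0R$. On $\mathcal E$, equation (6) gives

$$|Z_J(p)|\le C_0R+a\,o_{j-1}+2aY_j\le CR,$$

where $o_{-1}=0$. For $k=K$, use the first bound in (7) and $4^K>L/4$. In either case,

$$\mathbb P(|Z_J(p)|>CR)\le2n^{-\gamma'}.\tag{8}$$

*Step 5: High layers are small on average.* Layer $k\ge1$ receives noise only where layer $k-1$ refuses it. By (7), $\mathbb E\chi_j(q)\le Ce^{-5\cdot4^k}$ at each fixed $q$. This bound is trivial for $k=0$.

Lemma 2 gives $|V_{j,q}(p)|^2\le Ca^4/\ell_j$, and the packet vanishes unless $|q-p|\le Ca^2\ell_j$. This deterministic region contains at most $Ca^2$ launch sites and has duration at most $Ca^2\ell_j$. Orthogonality of the levels yields

$$\mathbb E|Z_J(p)|^2\le CLa^8e^{-5\cdot4^k}\le CLe^{-4\cdot4^k}.\tag{9}$$

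By (8), (9) and Cauchy–Schwarz, $\mathbb E(|Z_J(p)|-CR)_+\le C\sqrt L\,n^{-\gamma'/2}$. Averaging over cell sides preserves these convex bounds. The additional term (3) is absorbed in the bounds for layer zero. This proves (4). ∎

### B. The dispatcher

*Proof of Theorem 1(a).* Summing geometric series in the definition of $d_k$ gives

$$\sum_{i\le k}d_i\le4X(4^k),\qquad\sum_k\frac{2^k}{d_k}\le4\sum_k\frac{2^k}{X(4^k)}.\tag{10}$$

In particular, all thresholds are at most one. The truncated Poisson inputs are uniformly sub-Gaussian, so we may apply Theorem 2 with exponent $10\gamma+10$.

Write a threshold as $\theta=\sum_kt_kd_k/4$ with $0\le t_k\le1$. Since $\rho_k\sqrt b=R_k/(\eta d_k)$, we have $t_k\le16\eta z^k/R_k$. Lemma 1, (4) and (10) imply

$$\mathbb E\Phi(\theta)\le\sum_ke^{4^k}\,\mathbb Et_k\le C\eta.$$

The cost rate at a boundary is at most $\Phi(\theta)$. The policy is thus feasible for small $\eta$.

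Outside an event of probability $O(n^{-2\gamma-2})$, the following statements hold throughout the horizon:

- No count is truncated, because $b\ge L/\eta^2$.
- All $z^k\le CR_k$. For small $\eta$, no minimum in step 2 then takes its second value, and $|f_s(x)|/\sqrt b\le\theta_s(x)/4$.
- Within each slot, every partial arrival count is within $C\sqrt{bL}$ of its mean.

Next we bound the backlogs. Fix a boundary and a direction. On a time interval, let $\nu$ count the users whose rank is below the threshold, and let $\mu=\int\theta/2$ be its compensator. The process $e^{\mu/2-\nu}$ is a supermartingale in the right endpoint.

Take a union bound over boundaries, directions and integer starting times. Except with probability $O(n^{-2\gamma-2})$, we obtain $\mu/2-\nu\le CL$ on all intervals. While $|D_x|\ge1$, its increase is at most $\mu/2-\nu$. Hence all backlogs are $O(L)$.

Put $h=\sum_kh^k$. After a fraction $r$ of slot $s+1$, the divergence identity gives

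$$k_x-\bar k=\sqrt b\,\big(rh_s(x)+(1-r)h_{s-1}(x)\big)+O(\sqrt{bL}+L).$$

Here $\sqrt b\,|h^k|\le C\sqrt b\,\rho_kR_k=C2^kL/(\eta d_k)$, and $\sqrt{bL}=L/(\eta d_0)$. Now apply (10).

On the exceptional event, the gap is at most the total number of users. By Cauchy–Schwarz, this event contributes $O(1)$ to the expectation. ∎

### C. The converse

Place points in $[0,n]^2$, either as a Poisson process of intensity $b\ge1$ or as $bn^2$ independent uniform points. On a unit cell containing $N_c$ points, let $\xi=(N_c-b)/\sqrt b$.

**Theorem 3.** *Let $1=X_1\le\dots\le X_\Lambda$ and $\kappa=\operatorname{Med}\max_{i\le\Lambda}|S_i|/X_i$. There is a random variable $Y$, determined by the points, with $\mathbb EY\ge c\sqrt{\kappa L}$ and the following property. Suppose that an integrable field $(h,f)$ has divergence $\xi$ in the open square. Suppose also that, for a number $F$ and a function $\zeta\ge0$,*

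$$|f|\le FX_i(1+e^{-i}\zeta)\qquad(1\le i\le\Lambda).\tag{11}$$

*Then $Y\le\sup h-\operatorname{avg}h+F(1+\operatorname{avg}\zeta)$.*

*Proof.* We construct a test function whose level curves have slopes prescribed by a martingale.

*Step 1: The slope martingale.* Note that $\kappa\ge1$. Let $I$ be the first $i\ge1$ with $|S_i|\ge\kappa X_i$. Put $m_\Lambda=\operatorname{sign}(S_I)/X_I$ if $I\le\Lambda$, and $m_\Lambda=0$ otherwise. Write

$$m_i=\mathbb E[m_\Lambda\mid S_1,\dots,S_i],\qquad m_i-m_{i-1}=\sigma_i(S_i-S_{i-1}).$$

Then $m_0=0$ and $|m_i|\le1$. The coefficient $\sigma_i$ is predictable and vanishes for $i>I$.

Raising the remainder of a path can only hasten an exit at the top or postpone an exit at the bottom. Since $1/X_i$ is nonincreasing, this cannot reduce $m_\Lambda$. Thus $0\le\sigma_i\le1$.

By martingale orthogonality, $\mathbb E\sum_i\sigma_i=\mathbb E[m_\Lambda S_{I\wedge\Lambda}]\ge\kappa/2$. On $\{I\ge i\}$, the same identity gives

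$$\mathbb E\Big[\sum_{l\ge i}\sigma_l\ \Big|\ S_1,\dots,S_{i-1}\Big]\le3\kappa,\tag{12}$$

because $|S_I-S_{i-1}|\le2\kappa X_I+1$.

Call step $i$ *useful* if $\sigma_i\ge\kappa/(8\Lambda)$ and $\sigma_1+\dots+\sigma_i\le72\kappa$. Steps violating the first condition contribute at most $\kappa/8$ to $\sum_i\sigma_i$. The second condition is ever violated with probability at most $1/24$. Applying (12) at the first violation bounds the expected contribution of those steps by $\kappa/8$. Hence

$$\mathbb E\sum_{i\text{ useful}}\sigma_i\ge\kappa/4.\tag{13}$$

*Step 2: One block.* Subdivide the triangle $\mathcal T_0$ with vertices $(0,0),(1,0),(0,1)$ into $12^2$ congruent triangles. Choose two of its half-size corner triangles. Inside each, take a piecewise linear hat function whose support avoids that corner triangle's boundary. Let $\varphi_0$ be their difference, scaled so that $|\nabla\varphi_0|\le1$. Its integral is zero.

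For a useful step with $m=m_{i-1}$ and $\sigma=\sigma_i$, put

$$A=\begin{pmatrix}1&m/\sigma\\0&1/\sigma\end{pmatrix},\qquad r=\Big\lceil\frac{L\sigma}{1000\kappa}\Big\rceil.$$

Then $\|A\|\le CL$ and $\|A^{-1}\|\le2$. A *tile of size $w$* is a triangle $\mathcal T=z_0\pm wA\mathcal T_0$. It has area $w^2/(2\sigma)$ and contains a disc of radius $cw$. Its function

$$\varphi_{\mathcal T}(z)=w\,\varphi_0\big(\pm(wA)^{-1}(z-z_0)\big)$$

satisfies $|A^{\mathsf T}\nabla\varphi_{\mathcal T}|\le1$.

Give $\varphi_{\mathcal T}$ the sign of $N_+-N_-$, the difference of the point counts in its two corner triangles. If $w\ge\sqrt n$, the unit-cell average of each hat remains supported in its corner triangle.

Suppose that the tile contains $N_{\mathcal T}$ conditionally independent uniform points. The conditional expectation of the signed integral $\pm\int\varphi_{\mathcal T}\xi$ is then $cwb^{-1/2}\mathbb E|N_+-N_-|\ge0$. If $N_{\mathcal T}\ge b|\mathcal T|/2$, it is at least

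$$c\sqrt\sigma\,|\mathcal T|.\tag{14}$$

Now consider a convex region containing a disc of radius $cw$. Fill it with lattice tiles of size $wL^{-5}$, leaving an uncovered fraction at most $CL^{-4}$. On each tile add $\pm\varphi_{\mathcal T}/(4\sqrt r)$, subdivide into $12^2$ tiles, and repeat for $r$ generations. Stop in a tile once the accumulated function $\varphi$ has $|A^{\mathsf T}\nabla\varphi|>1/2$ there.

For fixed signs, these gradients form a martingale under area measure. By the $L^2$ maximal inequality, at most one quarter of the area is stopped. The final function vanishes on the boundary of the region and satisfies

$$|\partial_t\varphi|\le1,\qquad|\partial_x\varphi+m\,\partial_t\varphi|\le\sigma.\tag{15}$$

*Step 3: Iteration.* We maintain a partition of the square. Each region carries a walk history, a constant weight $P>0$, and the number $Q=Pm$. Initially there is one live region, of size $n$, with $P=1$ and $Q=0$.

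At step $i$, in each live region where the step is useful, add $P\varphi/2$ to the test function. The final tiles become live regions, and the uncovered part becomes dead. Elsewhere take $\varphi=0$. On each resulting region set

$$P'=P(1-\partial_t\varphi/2),\qquad Q'=Q+P\,\partial_x\varphi/2.$$

By (15), $P/2\le P'\le3P/2$ and $|Q'/P'-m|\le\sigma$. With a fresh coin, round $Q'/P'$ without bias to $m+\sigma$ or $m-\sigma$. Append that sign to the history. If $\sigma=0$, append a fair sign.

Every tile has size at least $nL^{-5\Lambda}12^{-0.072L-\Lambda}\ge\sqrt n$. Each refinement uses only coins and counts already revealed. The points therefore remain conditionally independent and uniform within regions, as (14) requires.

Follow a uniform point of the square through the refinements. Since $\nabla\varphi$ has mean zero on its region, $(P_i,Q_i)$ is a martingale. Under the probability measure with density $P_\Lambda$, the ratio $Q_i/P_i$ is a martingale with steps $\pm\sigma_i$. The history is thus a simple random walk under this measure, so (13) applies. The probability of entering a dead region is at most $C\Lambda L^{-4}$, which costs $o(1)$ in (13).

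*Step 4: The two estimates.* Let $g$ be the final test function averaged over all coins, and put $Y=\operatorname{avg}(g\xi)$.

With probability at least $1-1/n$, every square of a grid with mesh about $n^{1/4}$ contains at least two thirds of its expected count. Every tile then contains at least half of its expected count. Since $P_i\le e^\Lambda=n^{o(1)}$, discarding the complementary event costs $o(1)$ below.

By (14), a block with such counts gains at least $cP\sqrt{\sigma r}\ge cP\sigma\sqrt{L/\kappa}$ per unit area. Summing and using (13) gives $\mathbb EY\ge c\sqrt{\kappa L}$.

The rounding errors have mean zero given the points. Therefore

$$1-\partial_tg=\mathbb E_{\rm coins}P_\Lambda,\qquad\partial_xg=\mathbb E_{\rm coins}Q_\Lambda.$$

The function $g$ is Lipschitz and vanishes on the boundary. Integration by parts yields

$$Y=\mathbb E_{\rm coins}\operatorname{avg}\big(h(P_\Lambda-1)-fQ_\Lambda\big).$$

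Here $P_\Lambda\ge0$ and $\operatorname{avg}P_\Lambda=1$. Wherever $Q_\Lambda\ne0$, we have $|Q_\Lambda|=P_\Lambda/X_I$ and $P_\Lambda\le e^I$. Taking $i=I$ in (11) gives $|fQ_\Lambda|\le F(P_\Lambda+\zeta)$, which completes the proof. ∎

*Proof of Theorem 1(b).* Take $X_i=X(i)/X(1)$, and let $\kappa$ be as in Theorem 3. Use slots of length $b=\eta^2\kappa L/X(1)^2$ for a small constant $\eta$. Since $\kappa\le L$, Assumption 2 gives $nb\le T$. Some deterministic window of $n$ slots, starting at $t_0$, has expected cost at most $2n^2b$.

Let $\sqrt b\,f_s(x)$ be the net number of diversions from $x$ to $x+1$ in slot $s$ of this window, and put

$$h_s(x)=\frac{k_x(t_0+sb)-\bar k(t_0)-sb}{\sqrt b}.$$

Place each user uniformly in the cell given by its slot and best beam. Then $\operatorname{div}(h,f)=\xi$. The spatial means of $h$ form a martingale of variance at most one, so

$$\mathbb E(\sup h-\operatorname{avg}h)\le\mathrm{Exc}/\sqrt b+4.$$

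For $u>X(i)$ we have $u\phi(u)\ge\Phi(u)>e^i$. By monotonicity, $\phi(u)\ge e^i/X(i)$ for every such $u$.

At a given boundary and slot, let $\nu_i$ count the users of rank at most $X(i)$ in both directions. It is Poisson with mean $bX(i)\ge\eta^2L$. If $\mathcal C$ is the cost paid there, then

$$\sqrt b\,|f|\le\nu_i+X(i)e^{-i}\mathcal C.$$

Consequently, (11) holds with

$$F=3\sqrt b\,X(1)=3\eta\sqrt{\kappa L},\qquad\zeta=\frac{\mathcal C}{b}+\sum_{i\le\Lambda}e^i\big(\nu_i-3bX(i)\big)_+,$$

where $\zeta$ is interpolated in the same way as $f$. Poisson tails and $\Lambda=o(L)$ give $\mathbb E\operatorname{avg}\zeta\le3$. Theorem 3 now yields

$$\mathrm{Exc}/\sqrt b+4+12\eta\sqrt{\kappa L}\ge c\sqrt{\kappa L}.$$

For small $\eta$, we obtain $\mathrm{Exc}\ge c\kappa L/X(1)$, as claimed. ∎

## VII. Performance Under Specific Loss Models

### A. Mean link-quality loss

**Corollary 1.** *Let $\phi(u)=u/\delta$, with $\delta\le1/\log n$ and $n\log^2n/\delta\le T\le n^\gamma$. The optimal values of $\mathrm{Exc}$ and $\mathrm{Gap}$, over either online or clairvoyant feasible policies, are all $\Theta(\log n/\sqrt\delta)$.*

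*Proof.* Here $X(\lambda)=\min(1,\sqrt{2\delta e^\lambda})$. The sum in Theorem 1(a) is $O(\delta^{-1/2}+\sqrt L)$. For the lower bound, take $i=1$ in Theorem 1(b). ∎

For $\delta\ge1/L$, the limit of two probes becomes binding. Under Assumptions 1 and 2, Theorem 1 then places the optimum between $cL^{3/2}/\sqrt{\log L}$ and $CL^{3/2}$.

### B. Losses that penalize poor links strongly

Let $\Phi(x)=\exp((x/\omega)^\alpha)-1$, where $\alpha\ge1$ and $\omega\le1/(L+1)$. Then $X(\lambda)\asymp\omega\lambda^{1/\alpha}$ for $1\le\lambda\le L$. Under Assumptions 1 and 2, Theorem 1 gives Table II. The middle row uses the Darling–Erdős theorem [19], which implies

$$\operatorname{Med}\max_{i\le\Lambda}|S_i|/\sqrt i\asymp\sqrt{\log\log\Lambda}.\tag{16}$$

**Table II. Optimal excess load in units of $L/\omega$, up to constants**

| Exponent | Lower bound | Upper bound |
|---|---|---|
| $1\le\alpha<2$ | $1$ | $1$ |
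| $\alpha=2$ | $\sqrt{\log\log L}$ | $\log L$ |
| $\alpha>2$ | $(L/\log L)^{1/2-1/\alpha}$ | $L^{1/2-1/\alpha}$ |

In this family, the order $L/\omega$ is achievable exactly when $\alpha<2$.

### C. Consequence for random matchings

Let $U_1,\dots,U_N$ be independent uniform points in the unit square. Let $W_1,\dots,W_N$ be *evenly spread*: the square has a partition into sets of area $1/N$ and diameter $O(N^{-1/2})$, each containing one $W_i$. For a permutation $\pi$ and a coordinate $j\in\{1,2\}$, put

$$D_i^j=\sqrt{N/\log N}\;\big|U_i^j-W_{\pi(i)}^j\big|.$$

Write $\|D\|_{[\alpha]}$ for the least $r$ with $\operatorname{avg}\exp(|D/r|^\alpha)\le2$, and $\|D\|_{[\infty]}$ for the supremum norm.

**Theorem 4.** *For large $N$, each of the following holds with probability at least $1-N^{-2}$.*

*(a) Suppose that $\alpha_1,\alpha_2$ are positive and finite with $1/\alpha_1+1/\alpha_2=1/2$, or that $\alpha_1=\infty$ and $1\le\alpha_2<2$. Then some permutation satisfies*

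$$\|D^1\|_{[\alpha_1]}+\|D^2\|_{[\alpha_2]}\le C(\alpha_1,\alpha_2).$$

*(b) Every permutation satisfies*

$$\|D^1\|_{[\infty]}+\|D^2\|_{[2]}\ge c(\log\log\log N)^{1/4}.$$

The proof is in the Appendix.

## VIII. Conclusions

We determined the trade-off between link quality and peak load for a symmetric two-probe circular array over long polynomial horizons. For uniform quality differences and mean loss $\delta\le1/\log n$, the answer is $\Theta(\log n/\sqrt\delta)$. For general monotone losses, it is determined within $O(\log\log n)$. The exact order at the critical exponent $\alpha=2$ is not settled here. Our policy is centralized, assumes known statistics and has not been optimized for running time. Departures and asymmetric demand are outside the model.

## Appendix: Proof of Theorem 4

Put $n=\lfloor\sqrt{N/(100\log N)}\rfloor$ and $b=N/n^2\asymp L$. Rescale the square to $[0,n]^2$, with the first coordinate as time, and define $\xi$ as in Theorem 3. With probability at least $1-N^{-3}$, all cell counts lie in $[b/2,2b]$.

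For a function $e$ that is constant on cells, define

$$\mathcal N(e)=\inf\big(\|h\|_{[\alpha_1]}+\|f\|_{[\alpha_2]}\big).$$

The infimum is over fields on the square with divergence $e-\operatorname{avg}e$ and zero normal flux at the boundary. This is a seminorm.

**Concentration.** The planar Poincaré–Sobolev inequality states that $\|g-\operatorname{avg}g\|_{L^2}\le C\|\nabla g\|_{L^1}$. By duality, it provides an admissible field bounded by $C\|e\|_{L^2}$. Thus $\mathcal N(e)\le C\|e\|_{L^2}$.

It follows that $\mathcal N(\xi)$ is the supremum of a symmetric, centered empirical process. The summands are bounded by $\beta=C/\sqrt b$, and each sum has variance at most $v=C$. Talagrand's concentration inequality, in its two-sided form [20], states that

$$\mathbb P\Big(|\mathcal N-\mathbb E\mathcal N|>\tfrac12\mathbb E\mathcal N+C(\sqrt{vu}+\beta u)\Big)\le2e^{-u}.$$

Taking $u=4\log N$ gives, except with probability $2N^{-4}$,

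$$\tfrac12\mathbb E\mathcal N(\xi)-C\sqrt L\le\mathcal N(\xi)\le\tfrac32\mathbb E\mathcal N(\xi)+C\sqrt L.\tag{17}$$

**A flow for part (a).** Apply Theorem 2 to standard Gaussian inputs $g_s(x)$, with $\gamma=3$ and $\rho_k=2^{k/2}4^{-k/\alpha_2}$. With probability $1-o(1)$, throughout the first $n$ slots,

$$|f^k|\le C4^{k/\alpha_2}\sqrt L,\qquad|h^k|\le C4^{k(1/2-1/\alpha_2)}\sqrt L.$$

The bounds for $f^k$ increase geometrically. Restrict to this event and apply Lemma 1 with $t_k=z^k/(CR_k)$. For a large $C'$, the restricted expectation of $\exp(|f/(C'\sqrt L)|^{\alpha_2})-1$ at each cell is at most

$$C\sum_ke^{4^k}e^{-2\cdot4^k}\le C.$$

The same argument applies to $h$ when $\alpha_1$ is finite. When $\alpha_1=\infty$, the bounds for $h^k$ are summable.

By Markov's inequality, with probability at least $0.9$, the respective norms of $h$, $f$, the row $h_n(\cdot)$ and the column $f_\cdot(0)$ are $O(\sqrt L)$. Let $\bar g_s$ be the mean in slot $s$ and $\bar g$ the overall mean. The corrected arrays

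$$h'_s(x)=h_s(x)-\frac snh_n(x)+\sum_{i\le s}(\bar g_i-\bar g),$$

$$f'_s(x)=f_s(x)-f_s(0)+\frac1n\sum_{y=1}^xh_n(y)$$

have divergence $g-\bar g$. Their boundary flux vanishes because $\sum_yh_n(y)=0$. The partial sums of the means have maximum $O(1)$ in probability.

Thus the median of $\mathcal N(g)$ is $O(\sqrt L)$. Gaussian concentration gives the same bound for its mean. Gaussian symmetrization and contraction [17] now yield

$$\mathbb E\mathcal N(\xi)\le C\,\mathbb E\max_c\sqrt{N_c/b}\;\mathbb E\mathcal N(g)\le C\sqrt L.$$

By (17), $\mathcal N(\xi)\le C\sqrt L$ with the required probability.

**From the flow to a matching.** Let $Z$ be an admissible field for $\xi$ with norms $O(\sqrt L)$. For $0\le r\le1$, the densities $\mu_r=1+(1-r)\xi/\sqrt b$ lie in $[1/2,2]$. They solve the continuity equation with the square-integrable velocity $Z/(\sqrt b\,\mu_r)$.

The superposition principle [21, Thm. 8.2.1] gives a random integral curve of this velocity whose law at time $r$ is proportional to $\mu_r$. By Jensen's inequality, its displacement in coordinate $j$ has bounded $[\alpha_j]$-norm.

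Spread each $U_i$ over its unit cell and each $W_i$ over its partition set. This adds $O(1)$ to the displacements and produces a doubly stochastic matrix between the two point sets. By Birkhoff's theorem, some permutation in its support has total exponential cost at most that of the matrix. Any supremum bound holds on the whole support. Enlarging the constant proves (a).

**Part (b).** Take $(\alpha_1,\alpha_2)=(\infty,2)$. If $\|f\|_{[2]}\le F$, then (11) holds with $X_i=\sqrt i$ and $\zeta=e^{f^2/F^2}$, because $\log\zeta\le i+e^{-i}\zeta$. Theorem 3 gives $Y\le3\mathcal N(\xi)$. By (16) and (17),

$$\mathcal N(\xi)\ge c\sqrt L\,(\log\log\log N)^{1/4}\tag{18}$$

with the required probability.

Suppose that a permutation has both displacement norms at most $r\ge1$. Send the mass of $U_i$ uniformly to the partition set of $W_{\pi(i)}$. Every cell then receives mass $b$. Route the mass between cells first in coordinate one and then in coordinate two. The flux in coordinate one is at most $Crb$, since all counts are at most $2b$.

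For a destination cell $y$, let $\zeta_y$ be the average of $\exp((D/(Cr))^2)$ over the mass it receives, where $D$ is the displacement in coordinate two. For a suitable $C$, we have $\operatorname{avg}\zeta_y\le C$.

Consider a cell side crossed by motion in coordinate two. A destination $y$ on that line of cells, at distance $d_y$, contributes flux at most $b\min\{1,\zeta_ye^{-(d_y/(Cr))^2}\}$. Put

$$\zeta'=\frac1r\sum_y\zeta_y\,e^{-(d_y/(Cr))^2/2}.$$

Its average over cell sides is bounded. Splitting the destinations at distance $Cr\sqrt{2\lambda}$ bounds the flux by $Crb(\sqrt\lambda+e^{-\lambda}\zeta')$ for every $\lambda\ge1$. Taking $\lambda=\log(e+\zeta')$ shows that its $[2]$-norm is at most $Crb$.

After division by $\sqrt b$, this flow is admissible for $\xi$. Hence $\mathcal N(\xi)\le Cr\sqrt b\le Cr\sqrt L$. Comparison with (18) proves (b). ∎
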